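# No Drift Without Dependence or Distortion: A Sharp Layer-wise Law for Replay Centroids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Layer-wise bounds for replay-based continual learning charge separately for two effects. One is the drift of the replay centroid from the population. The other is the residual coupling of the stored representations given the weights. We ask whether a layer can have the first without the second. For $m$ exemplars in dimension $d\ge5$, we prove that the largest Wasserstein drift of a 1-Lipschitz layer with coupling at most $C$ and reconstruction error at most $r$ has order
$$\min\Big\{m^{-1/d},\ (C/m^2)^{1/d}+(r/m)^{1/(d+1)}\Big\}.$$
The upper bound holds for every training algorithm and at every depth. Explicit learners attain it, including one whose coupling is exactly zero. At an injective layer, bounded coupling therefore improves the empirical-measure rate $m^{-1/d}$ to $m^{-2/d}$. As consequences, we remove the drift divergence from the layer-wise generalization bound and obtain a sharp generalization bound in terms of posterior dependence alone. For general loss classes, we relate the attainable drift, in both directions, to goodness-of-fit testing.

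## I. Introduction

Replay protects old tasks by training repeatedly on a few stored examples [2]. The features then adapt to those examples, and the buffer stops resembling its population. Gong, Zhang, Wen and Liu [1] describe this with two objects at each layer. The *replay centroid* is the law of a random stored representation given the weights, and its distance from the population is the *drift*. The *residual coupling* is the divergence between the stored representations and independent draws from the centroid. Their bound adds a term for each.

Are these two quantities free to vary separately? Suppose the raw exemplars were exactly i.i.d. given the weights. Their unconditional law would be both i.i.d. and a mixture of i.i.d. laws, so the centroid would equal the population. This argument leaves two openings. First, it says nothing about small positive coupling. Second, it fails for layers that discard information. The feature $a(x)=\min_j\|x-X_j\|$ sends the whole buffer to $0$. With a single label it has no coupling, yet for uniform inputs its drift has order $m^{-1/d}$.

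We determine how much drift each opening allows. In dimension $d\ge5$, a 1-Lipschitz layer with drift $\delta$, coupling $\mathcal C$ and reconstruction error $\mathcal E$ must satisfy
$$\mathcal C+m\mathcal E/\delta\ \gtrsim\ m^2\delta^d. \tag{1}$$
For uniform data, the right side is the order of the number of pairs of exemplars within distance $\delta$. Informally, each such pair costs either a constant amount of dependence or a reconstruction error of order $\delta$.

There are two obstacles. For the upper bound, the feature map and its decoder may depend arbitrarily on the buffer, and the mutual information may be infinite. For the lower bound, we need a layer that fits the buffer, nearly reconstructs it, and still outputs exactly independent features.

Our contributions are the following.

- We bound the drift at every layer by coupling and reconstruction error (Theorem IV.1).
- We prove matching lower bounds for all budgets, and show that dimension four is critical (Theorem IV.3 and Proposition IV.4).
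- We derive generalization bounds that contain no drift divergence (Corollaries IV.5 and IV.6).
- For injective layers and arbitrary bounded loss classes on a finite space, we show that drift with little coupling corresponds to hardness of testing (Theorem V.1).

## II. Related Work

### A. Information-theoretic analysis

The gap of a learner with sample $S$ and output $W$ is bounded through $I(S;W)$ in [3], through the informations $I(Z_j;W)$ in [4], and through single-sample Wasserstein distances in [5]. He, Yu and Goldfeld [6] introduced layer-wise versions, and [1] developed them for replay. These bounds all take as input some measure of how far the posterior moves from the prior. We bound that movement by the dependence *within* the posterior. The appearance of such dependence under conditioning is the classical explaining-away effect [7].

### B. Wasserstein geometry

The Wasserstein bound of [1] uses the empirical measure of the buffer. Its distance from the population has worst-case order $m^{-1/d}$ [8], [9], and it dominates the centroid's drift by convexity. To our knowledge, this was the best available guarantee under a constraint on coupling.

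### C. Distribution testing

Several of our tools come from testing. We use Paninski's coincidence statistic and paired perturbations [10], Goldreich's reduction to uniformity [11], and convex count statistics as in [12], [13]. The closest finite-alphabet results are the high-confidence rates of Diakonikolas et al. [12] and the corruption-robust rates of Acharya, Sun and Zhang [14]. Proposition IV.2 has terms of the same form, but concerns posteriors and remains sharp as the coupling tends to zero.

The exponent $2/d$ and the critical dimension four are known in Wasserstein testing [15], [16]. Randomly shifted grids are also standard [17]. What is new here is the relation between drift and coupling, its sharp extension to learned lossy layers, and the zero-coupling construction.

## III. Problem Setup and Layer-wise Quantities

**Notations.** Let $\mathcal Z=[0,1]^d\times\mathcal Y$ with the Euclidean metric, where $\mathcal Y$ is a fixed finite subset of a Euclidean space. We write $D$ for KL divergence in nats, $\mathrm{TV}$ for total variation and $\mathcal W_1$ for Wasserstein distance. Constants in $\lesssim$ and $\gtrsim$ depend only on $d$ and $\mathcal Y$. Throughout, $m\ge2$.

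### A. Drift, Coupling and Distortion

A *buffer* consists of i.i.d. examples $Z_j=(X_j,Y_j)\sim P$, $j\in[m]$. A *layer* is a random element $V$ of a standard Borel space, together with a jointly measurable feature map $(v,x)\mapsto a_v(x)\in\mathbb R^p$. The weights $V$ may depend on the buffer and on other data in any way.

Put $U_j=(a_V(X_j),Y_j)$, and let $J$ be an independent uniform index in $[m]$. Define
$$Q_V=\mathrm{Law}(U_J\mid V),\qquad \bar Q_V=\mathrm{Law}(Z_J\mid V).$$
Here $Q_V$ is the replay centroid of [1]. It is the image of $\bar Q_V$ under $(x,y)\mapsto(a_V(x),y)$. Let $P_V$ be the image of $P$ under the same map. The *drift*, *input drift*, *coupling* and *distortion* are
$$\Delta=\mathbb E\,\mathcal W_1(Q_V,P_V),\qquad \bar\Delta=\mathbb E\,\mathcal W_1(\bar Q_V,P),$$
$$\mathcal C=\mathbb E\,D\big(P_{U_{1:m}|V}\,\|\,Q_V^{\otimes m}\big),\qquad \mathcal E=\inf_\psi\mathbb E\|Z_J-\psi(V,U_J)\|.$$
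The infimum is over measurable decoders with values in $\mathcal Z$. If every $a_v$ is $\Lambda$-Lipschitz, then $\Delta\le(1\vee\Lambda)\bar\Delta$. If every $a_v$ is injective, then $\mathcal E=0$ and $\mathcal C=\mathbb E D(P_{Z_{1:m}|V}\|\bar Q_V^{\otimes m})$.

### B. Replay-Based Continual Learning

In the model of [1], there are independent tasks with laws $P_1,\dots,P_T$, where $T\ge2$. The last task supplies $n$ examples. Each earlier task supplies a uniformly chosen $m$-subset of its i.i.d. data, which is a buffer in our sense.

The risks $\mathcal L$ and $\hat{\mathcal L}$ are the sums over tasks of the population and empirical mean losses. The loss depends on the network output and the label. Set
$$\mathrm{gen}_W=\mathbb E[\mathcal L(W)-\hat{\mathcal L}(W)],\qquad N_{\rm eff}^{-1}=(T-1)/m+1/n.$$

At depth $l$ we take $V=W_{1:l}$. Let $\mathbf U^{(l)}$ list all training representations with their labels. The *decoupled reference* $\widetilde Q$ draws them independently, using the centroids for old tasks and the population for the current task. The source's dependence terms are
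$$\mathcal C^{(l)}=\mathbb E D(P_{\mathbf U^{(l)}|V}\|\widetilde Q),\qquad \mathcal I^{(l)}=I(\mathbf U^{(l)};W_{l+1:L}\mid V).$$
The latter is written $\mathcal S^{(l)}+\mathcal P^{(l)}-\mathcal R^{(l)}$ in [1]. Let $\mathcal E^{(l)}$ be the average distortion over old tasks.

## IV. A Sharp Law for Replay-Centroid Drift

Define
$$\Psi_m(C,r)=\min\Big\{m^{-1/d},\ (C/m^2)^{1/d}+(r/m)^{1/(d+1)}\Big\}.$$
We first state the upper bound, then its converse, and then the consequences for generalization. Proofs are in Appendix B.

### A. Main Result: The Dependence–Distortion Bound

**Theorem IV.1 (Dependence–Distortion Bound).** *Let $d\ge5$. For every $P$ and every layer,*
$$\bar\Delta\lesssim\Psi_m(\mathcal C,\mathcal E).$$

This implies (1). No regularity of the feature map or decoder is needed, and the constant does not depend on width or depth. At an injective layer with $\mathcal C\le m$, the centroid satisfies the same worst-case guarantee as an empirical measure built from $m^2/\mathcal C$ examples.

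The theorem also applies when the KL drift is infinite. For example, let $P$ be atomless and $a_V$ the identity. With probability $p>0$ let $V$ reveal one random exemplar, and otherwise nothing. Then every $I(Z_j;V)$ is infinite, whereas $\mathcal C=p(m-1)\log\frac m{m-1}\le p$.

The proof applies the following inequality at every spatial scale.

**Proposition IV.2 (Finite-Alphabet Bound).** *Let $\xi_1,\dots,\xi_m$ be i.i.d. with law $p$ on $[N]$. Let $V$ and $\hat\xi\in[N]^m$ be jointly distributed with them. Put*
$$q_V=\mathrm{Law}(\xi_J\mid V),\quad \hat q_V=\mathrm{Law}(\hat\xi_J\mid V),\quad \eta=\Pr(\hat\xi_J\ne\xi_J),\quad \tau=\mathbb E\,\mathrm{TV}(q_V,p).$$
*Then $\tau\le\frac12\sqrt{N/m}$. If $\mathbb ED(P_{\hat\xi|V}\|\hat q_V^{\otimes m})\le C$, then, for a universal constant $c$,*
$$\tau^2\le c\left[\frac{\sqrt{NC}}m+\eta\left(\sqrt{\frac Nm}+\frac Nm\right)\right].$$

### B. Sharpness and the Critical Dimension

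**Theorem IV.3 (Matching Learners).** *Let $d\ge5$ and $C,r>0$.*

1. *There are a law $P$ and an injective 1-Lipschitz layer with $\mathcal C\le C$ and $\Delta\gtrsim\Psi_m(C,0)$.*
2. *There are a law $P$ and a piecewise linear 1-Lipschitz layer into $\mathbb R^2$ with $\mathcal C=0$, $\mathcal E\le r$ and $\Delta\gtrsim\Psi_m(0,r)$.*

*Consequently, the supremum of $\Delta$ over laws and 1-Lipschitz layers with $\mathcal C\le C$ and $\mathcal E\le r$ has order $\Psi_m(C,r)$.*

In the second construction, the first feature is nonnegative, vanishes on the buffer, and has population mean of order at least $\Psi_m(0,r)$. Taking it as the loss gives an interpolating learner whose overfitting is invisible to the residual coupling.

**Proposition IV.4 (Critical Dimension).** *For $d=3$, both theorems hold with $(C/m^2)^{1/d}$ replaced by $m^{-1/2}\min\{C^{1/4},C^{1/6}\}$ in $\Psi_m$. For $d=4$, parts 1 and 2 of Theorem IV.3 hold, and $\bar\Delta\lesssim\Psi\log(2/\Psi)$ with $\Psi=\Psi_m(\mathcal C,\mathcal E)$.*

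Thus, for a fixed coupling budget at an injective layer, the worst drift occurs at coarse scales in dimension three and at fine scales above dimension four.

### C. Generalization Without a Drift Divergence

**Corollary IV.5 (Layer-wise Replay Bound).** *Let $d\ge5$. Suppose each $\ell(w,\cdot)$ is $\rho$-Lipschitz on $\mathcal Z$ and takes values in an interval of length $2\sigma$. Then, at every depth $l$,*
$$|\mathrm{gen}_W|\le c_{d,\mathcal Y}\,\rho\,(T-1)\,\Psi_m\!\left(\frac{\mathcal C^{(l)}}{T-1},\mathcal E^{(l)}\right)+\sqrt{\frac{2\sigma^2}{N_{\rm eff}}\big(\mathcal I^{(l)}+\mathcal C^{(l)}\big)}.$$

The second term is that of [1]. The first replaces their KL drift term and is always finite. It uses only the coupling already present in their bound and the distortion. Any decoder, including one fitted to the buffer through $W_{1:l}$, gives an upper bound on that distortion.

**Corollary IV.6 (Dependence-Only Bound).** *Let $d\ge5$. Let $W$ be learned from $S\sim P^{\otimes m}$ with a loss that is $\rho$-Lipschitz in the example, and put $\mathcal C=\mathbb ED(P_{S|W}\|\bar Q_W^{\otimes m})$. The expected generalization gap satisfies*
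$$|\mathrm{gen}|\lesssim\rho\,(\mathcal C/m^2)^{1/d}.$$
*The rate is optimal for every coupling budget in $(0,m]$.*

When $I(S;W)$ is finite, the chain rule gives $\mathcal C=I(S;W)-mI(Z_J;W)$. For a symmetric learner, this is exactly the information discarded in passing from the bound of [3] to that of [4]. The corollary shows that the discarded part bounds the gap on its own.

## V. Beyond Lipschitz Losses: A Testing Characterization

In this section $\mathcal Z$ is any finite set and $\mathcal F$ is any class of functions $\mathcal Z\to[0,1]$. Write $\|Q-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|Qf-Pf|$.

For $\varepsilon,\beta>0$ and $\alpha\in(0,1)$, call $Q$ *far* if $\|Q-P\|_{\mathcal F}\ge\varepsilon$. Call $P$ *testable* if some randomized test on $m$ samples rejects $P$ with probability at most $\alpha$ and accepts each far law with probability at most $e^{-\beta}$.

**Theorem V.1 (Drift–Testing Alternative).**

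1. *If $P$ is testable, every injective layer satisfies*
$$\Pr\big(\|\bar Q_V-P\|_{\mathcal F}\ge\varepsilon\big)\le\alpha+\frac{\mathcal C+1}\beta.$$
2. *Otherwise, some injective layer with $\mathcal C\le\beta+1$ satisfies*
$$\Pr\big(\|\bar Q_V-P\|_{\mathcal F}\ge\varepsilon/2\big)\ge\frac\alpha2-\frac{2(\beta+1)}{m\varepsilon^2}.$$

So above the parametric scale $\sqrt{(C+1)/m}$, the drift that coupling $C$ permits with constant probability is governed by the testing radius at error $e^{-\Theta(C+1)}$. This holds separately for each population and each loss class.

## VI. Limitations

The law is a worst-case statement with dimension-dependent constants. The extremal learners are designed for the proof, and we do not claim that gradient training finds them. Sharpness is proved for one buffer, so it does not cover the dependence on $T$ in Corollary IV.5. A logarithmic gap remains at $d=4$, and we do not treat $d\le2$. Estimating the coupling of a trained network is a separate problem.

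## VII. Conclusion

The drift and the residual coupling of a replay buffer constrain each other. A layer can displace its centroid only by making the stored representations dependent or by losing the ability to reconstruct the exemplars. Above dimension four, $\Psi_m$ gives the optimal trade-off up to constants.

## Appendix A. Prerequisite Definitions and Lemmas

**Lemma A.1 (Standard inequalities [18], [19]).**

(a) *Donsker–Varadhan.* For bounded $f$, $\mathbb E_\mu f\le D(\mu\|\nu)+\log\mathbb E_\nu e^f$.

(b) *Bounded differences.* Let $F$ be a function of $m$ independent variables that changes by at most 1 when one variable changes. Then $\log\mathbb Ee^{-t(F-\mathbb EF)}\le t^2m/8$.

(c) *Modified logarithmic Sobolev inequality* [18, Thm. 6.6]. Let $F$ and $F_1,\dots,F_m$ be bounded functions of independent variables, where $F_j$ does not depend on the $j$th variable. With $\varphi(x)=e^x-x-1$ and $\mathrm{Ent}(Y)=\mathbb EY\log Y-\mathbb EY\log\mathbb EY$,
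$$\mathrm{Ent}(e^{-tF})\le\sum_j\mathbb E\big[e^{-tF}\varphi(t(F-F_j))\big].$$

(d) *Marton's inequality.* Any law $\mu$ on $[N]^m$ can be coupled with a product law $\nu$ so that the expected Hamming distance is at most $\sqrt{mD(\mu\|\nu)/2}$.

For $\zeta\in[0,1)^d$ and $k\ge0$, partition $\mathcal Z$ by the label and by the half-open cubes of the grid $\zeta+2^{-k}\mathbb Z^d$. These partitions are nested and have $N_k\lesssim2^{kd}$ cells. Let $\mathrm{TV}_k$ be the total variation between the induced laws on cells.

**Lemma A.2 (Multiscale bound; see [9, Prop. 1]).** *For all laws $\mu,\nu$ on $\mathcal Z$, all $\zeta$ and all $K\ge0$,*
$$\mathcal W_1(\mu,\nu)\lesssim2^{-K}+\sum_{k=0}^K2^{-k}\mathrm{TV}_k(\mu,\nu).$$

**Lemma A.3 (Coincidences).** *Let $n_b$ be the counts of $m$ i.i.d. symbols, and let $F=\sum_b(n_b-1)_+$. For $0<t\le1$,*
$$\log\mathbb Ee^{-t(F-\mathbb EF)}\le2t^2\,\mathbb EF.$$

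*Proof.* Let $F_j$ be the statistic with sample $j$ deleted. Then $F-F_j\in\{0,1\}$ and $\sum_j(F-F_j)=\sum_bn_b1\{n_b\ge2\}\le2F$. Since $\varphi(t)\le t^2$, Lemma A.1(c) gives
$$\mathrm{Ent}(e^{-tF})\le2t^2\,\mathbb E[Fe^{-tF}]\le2t^2\,\mathbb EF\;\mathbb Ee^{-tF}.$$
The last step holds because $e^{-tF}$ decreases in $F$. Hence $t^{-1}\log\mathbb Ee^{-tF}$ has derivative at most $2\mathbb EF$. Its limit at $0$ is $-\mathbb EF$, and integration gives the claim. ∎

**Lemma A.4 (Posterior sampling).** *Let $\pi$ be a finitely supported prior on laws over a finite set. Put $\Pi=\sum_Q\pi(Q)Q^{\otimes m}$ and assume $P^{\otimes m}\ll\Pi$. Given $Z_{1:m}=z$, draw $V=Q$ with probability $\pi(Q)Q^{\otimes m}(z)/\Pi(z)$, and let $a_V$ be the identity. Then*
$$\mathcal C+m\,\mathbb ED(\bar Q_V\|V)\le D(P^{\otimes m}\|\Pi).$$

*Proof.* The divergence of $\mathrm{Law}(V,Z_{1:m})$ from $\pi(Q)Q^{\otimes m}(z)$ equals the right side, because the conditional laws given $z$ agree. Conditioning on $V$ instead shows that it is at least $\mathbb ED(P_{Z_{1:m}|V}\|V^{\otimes m})$. This equals the left side, since $\bar Q_V$ is the average of the conditional marginals. ∎

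## Appendix B. Omitted Proofs

### A. Proof of Proposition IV.2

The law $q_V$ is the conditional mean of the empirical law of $\xi$. By convexity,
$$\tau\le\tfrac12\sum_b\sqrt{p_b/m}\le\tfrac12\sqrt{N/m}.$$

**Reduction to uniform $p$.** Assign to each symbol $b$ its own set of $\max\{1,\lceil Np_b\rceil\}$ elements of $[2N]$, with the sets disjoint. Let the kernel $\Gamma_0$ send $b$ to a uniform element of its set. Every entry of $p\Gamma_0$ is at most $1/N$, so $\nu=2\,\mathrm{Unif}[2N]-p\Gamma_0$ is a probability vector.

The kernel $\Gamma=\frac12\Gamma_0+\frac12\nu$ sends $p$ to the uniform law and exactly halves every total variation distance. Apply it to $\xi_j$ and $\hat\xi_j$ with a common seed, using independent seeds for different $j$. This halves $\tau$ and increases neither $\eta$ nor the divergence. We may therefore assume that $p$ is uniform and $N\ge2$.

If $\tau\le2\eta$, then $\tau^2\le\eta\sqrt{N/m}$ and we are done. Otherwise,
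$$\hat\tau:=\mathbb E\,\mathrm{TV}(\hat q_V,p)\ge\tau-\eta\ge\tau/2>0.$$

**A convex statistic.** Let $\phi$ be convex on the nonnegative integers, with increments in $[0,1]$. For a sequence with counts $n_b$, put $F=\sum_b\phi(n_b)$. Changing one symbol changes $F$ by at most 1. The function $\Phi(q)=\mathbb E\phi(\mathrm{Bin}(m,q))$ satisfies
$$\Phi''(q)=m(m-1)\,\mathbb E\,\phi^{(2)}(\mathrm{Bin}(m-2,q))\ge0,$$
where $\phi^{(2)}(n)=\phi(n+2)-2\phi(n+1)+\phi(n)$. Define
$$\mu=N\Phi(1/N)=\mathbb EF(\xi),\qquad G=\mathbb E\sum_b\Phi(\hat q_V(b))-\mu.$$

Let $B(q)=\Phi(q)-\Phi(1/N)-\Phi'(1/N)(q-1/N)$. The linear terms sum to zero, so $G=\mathbb E\sum_bB(\hat q_V(b))$. The function $B$ is convex and nonnegative, vanishes at $1/N$, and is nonincreasing on $[0,1/N]$.

Replace each $\hat q_V(b)$ by $\min\{\hat q_V(b),1/N\}$. These minima sum to $1-\mathrm{TV}(\hat q_V,p)$. Jensen's inequality and Taylor's theorem give
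$$G\ge NB\Big(\frac{1-\hat\tau}N\Big)\ge NB\Big(\frac{1-\tau/2}N\Big)\ge\frac{\tau^2}{8N}\min_{q\in R}\Phi''(q),\qquad R=\Big[\frac{1-\tau/2}N,\frac1N\Big]. \tag{2}$$

On the other hand, $\mathbb EF(\hat\xi)\le\mu+m\eta$. Apply Lemma A.1(a) to $-tF$, conditionally on $V$. For $t>0$ this yields
$$t(G-m\eta)\le C+\mathbb E\,\kappa_V(t), \tag{3}$$
where $\kappa_V(t)$ is $\log\mathbb Ee^{-t(F-\mathbb EF)}$ computed under $\hat q_V^{\otimes m}$.

**Case $N\ge m$.** Take $\phi(n)=(n-1)_+$. On $R$ we have $\Phi''(q)=m(m-1)(1-q)^{m-2}\ge m^2/6$. Thus $G\ge m^2\tau^2/(48N)$ by (2). Also $\mu\le m^2/(2N)$, since $F$ is at most the number of coinciding pairs.

By Lemma A.3 and (3), for $0<t\le1$,
$$G\le m\eta+C/t+2t(\mu+G).$$
Choose $t=\tau^2/200$. Both $2t\mu$ and $2tG$ are then at most $G/4$, so
$$\tau^2\le\frac{96\,\eta N}m+\frac{19200\,NC}{m^2\tau^2}.$$
Since $x\le a+b/x$ implies $x\le a+\sqrt b$, the claim follows.

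**Case $N<m$.** Put $\lambda=m/N$ and $I=\{i\in\mathbb Z_{\ge0}:|i-\lambda|\le4\sqrt\lambda\}$, so that $|I|\le9\sqrt\lambda$. Take
$$\phi(n)=|I|^{-1}\sum_{i\in I}(n-i-1)_+,\qquad\text{for which}\quad\phi^{(2)}=1_I/|I|.$$

For $q\in R$, the bound $\tau\le\frac12\lambda^{-1/2}$ gives $|mq-\lambda|\le\sqrt\lambda/4$. Also $2q\le1\le\sqrt\lambda$. Hence $\mathrm{Bin}(m-2,q)$ has mean within $2\sqrt\lambda$ of $\lambda$ and variance at most $\lambda$. By Chebyshev's inequality it lies in $I$ with probability at least $3/4$.

Therefore $\Phi''\ge m^2/(24\sqrt\lambda)$ on $R$, and (2) gives $G\ge m\sqrt\lambda\,\tau^2/192$. Using Lemma A.1(b) in (3) and optimizing over $t$ gives $G\le m\eta+\sqrt{mC/2}$. Combining the two,
$$\tau^2\le192\big(\eta\sqrt{N/m}+\sqrt{NC}/m\big).\qquad∎$$

### B. Proof of Theorem IV.1

Fix $r>\mathcal E$ and a decoder with error at most $r$. Put $\hat Z_j=\psi(V,U_j)$ and $\gamma=\mathcal C/m^2$.

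For a fixed shift $\zeta$ and level $k$, let $\xi_j$ and $\hat\xi_j$ be the cells containing $Z_j$ and $\hat Z_j$. Given $V$, each $\hat\xi_j$ is the same function of $U_j$. By data processing, Proposition IV.2 applies with $C=\mathcal C$ and $\tau=\mathbb E\,\mathrm{TV}_k(\bar Q_V,P)$.

Its first bound and Lemma A.2, with $2^K$ of order $m^{1/d}$, give
$$\bar\Delta\lesssim2^{-K}+m^{-1/2}\sum_{k\le K}2^{k(d/2-1)}\lesssim m^{-1/d}\qquad(d\ge3). \tag{4}$$

Now draw $\zeta$ uniformly and independently. Two points with the same label are separated at level $k$ with probability at most $2^k\|x-x'\|_1$. Points with different labels are at distance bounded below. Thus $\mathbb E_\zeta\eta\lesssim2^kr$ at level $k$. Use both bounds of the proposition in Lemma A.2, and average over $\zeta$ by Jensen's inequality:
$$\bar\Delta\lesssim2^{-K}+\sum_{k\le K}2^{-k}\min\Big\{\Big(\frac{2^{kd}}m\Big)^{1/2},(2^{kd}\gamma)^{1/4}\Big\}+\sqrt r\sum_{k\le K}2^{-k/2}\Big[\Big(\frac{2^{kd}}m\Big)^{1/4}+\Big(\frac{2^{kd}}m\Big)^{1/2}\Big]. \tag{5}$$

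Let $s=\gamma^{1/d}+(r/m)^{1/(d+1)}$. By (4), we may assume $s<m^{-1/d}$. Choose $K$ with $s/2<2^{-K}\le s$.

Since $d>4$, the first sum in (5) is $\lesssim s^{1-d/4}\gamma^{1/4}\le s$. Since $d>2$, both parts of the second sum grow geometrically. As $2^{Kd}>m$, its contribution is $\lesssim\sqrt{(r/m)s^{1-d}}\le s$. Hence $\bar\Delta\lesssim s$. Let $r\downarrow\mathcal E$. ∎

### C. Proof of Theorem IV.3

Both constructions use one fixed label and are valid for $d\ge3$. Divide the cube into $N=g^d$ *blocks* of side $1/g$, with centres $o_b$.

**Part 1.** Let $P$ be uniform on the $2N$ points $o_b\pm e_1/(4g)$. Choose $\varepsilon\in(0,1/2]$ with $\varepsilon^2\le N/(8m)$. For $\omega\in\{\pm1\}^N$, let $Q_\omega$ give these points the masses $(1\pm\varepsilon\omega_b)/(2N)$. Apply Lemma A.4 with $\omega$ uniform.

Let $n_b$ be the number of samples in block $b$, and let $\Sigma_b$ be the sum of their signs. With $\beta=\operatorname{artanh}\varepsilon\le1.1\varepsilon$,
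$$\log\frac{P^{\otimes m}}\Pi=\sum_b\big[n_b\log\cosh\beta-\log\cosh(\beta\Sigma_b)\big].$$
A summand vanishes when $n_b\le1$. Given $n_b=n\ge2$, the inequalities $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ bound its mean by
$$\beta^4\,\mathbb E[\Sigma_b^4\mid n_b=n]/12\le\beta^4n^2/4\le\beta^4n(n-1)/2.$$
Summing over blocks gives $D(P^{\otimes m}\|\Pi)\le m^2\varepsilon^4/N$.

By Lemma A.4 and Pinsker's inequality,
$$\mathbb E\,\mathrm{TV}(\bar Q_V,V)\le\varepsilon^2\sqrt{m/(2N)}\le\varepsilon/4.$$
We always have $\mathrm{TV}(V,P)=\varepsilon/2$, and the support points are $1/(2g)$-separated. Therefore
$$\mathcal C\le m^2\varepsilon^4/N,\qquad \Delta\ge\varepsilon/(8g). \tag{6}$$
Taking $\varepsilon=1/2$ and $g=\lceil\max\{2m,m^2/C\}^{1/d}\rceil$ proves part 1.

**Part 2.** Assume $\lambda=m/N\le1$. Give each block ten *sites* $s=(b,k)$, $k\in[10]$, located at
$$x_s=o_b+\frac{k-5.5}{10g}\,e_2.$$
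Under $P$, the input is $x_s+\frac\lambda{2g}ue_1$, where $s$ is a uniform site and $u$ is independent and uniform on $[0,1]$. Distinct segments are at least $1/(10g)$ apart in the sup norm. Write $s_j=(b_j,k_j)$ and $u_j$ for the coordinates of exemplar $j$, and put $\mathbf b=(b_j)_j$.

We first choose unoccupied sites on which a feature can be positive. We then construct conditionally i.i.d. sites $\hat s_j$ close to the $s_j$. Finally, we make the layer output them. Steps 1–3 do not use the $u_j$.

*Step 1: holes.* Let $A$ be the set of blocks in which all ten sites are occupied. For $b\notin A$, choose a *hole* $h_b$ uniformly among the unoccupied sites of $b$. For $b\in A$, choose $h_b$ uniformly among all ten. Make these choices independently.

Symmetry within each block gives two facts:

- The vector $h$ is uniform and independent of $(\mathbf b,A)$.
- Given $(\mathbf b,A,h)$, the exemplars that are alone in their blocks have independent sites, each uniform on the nine sites other than the hole.

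*Step 2: blocks independent of $A$.* We have $\Pr(b\in A)\le\lambda^{10}/10!$. Subadditivity of entropy gives
$$I(\mathbf b;A)\le H(A)\lesssim N\lambda^9=m\lambda^8.$$
Apply Lemma A.1(d) conditionally on $A$, and then Jensen's inequality. From $(\mathbf b,A)$ and fresh randomness we obtain $\mathbf b'$, uniform on $[N]^m$ and independent of $A$, with
$$\mathbb E\,\#\{j:b_j\ne b_j'\}\lesssim m\lambda^4.$$
Both conditional marginals are exchangeable. Averaging the coupling over simultaneous permutations, we may assume that the pairs $(b_j,b'_j)$ are exchangeable given $A$.

Let $\mu$ and $\mu'$ be the empirical measures of $(o_{b_j})_j$ and $(o_{b'_j})_j$. Unconditionally, both samples are i.i.d. from the same law. Together with the Hamming bound, this gives
$$\mathbb E\,\mathrm{TV}_k(\mu,\mu')\lesssim\min\{\lambda^4,(2^{kd}/m)^{1/2}\}.$$
Use Lemma A.2 with $K\to\infty$, and split the sum where $2^{kd}=m\lambda^8$. Since $d\ge3$,
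$$\mathbb E\,\mathcal W_1(\mu,\mu')\lesssim\lambda^4(m\lambda^8)^{-1/d}=\lambda^{4-9/d}/g\le\lambda/g. \tag{7}$$

Rearrange $\mathbf b'$ into $\hat{\mathbf b}$ by a permutation chosen uniformly among those minimizing $\frac1m\sum_j\|o_{b_j}-o_{\hat b_j}\|$. The minimum equals $\mathcal W_1(\mu,\mu')$. This rule commutes with simultaneous permutations, so $\hat{\mathbf b}$ is exchangeable given $A$. It also has the same empirical measure as $\mathbf b'$. An exchangeable law is determined by the law of its empirical measure, so $\hat{\mathbf b}$ is uniform on $[N]^m$ given $A$. By the first fact in Step 1, it is also uniform given $(A,h)$.

*Step 3: independent sites.* If exemplar $j$ is alone in its block and $\hat b_j=b_j$, put $\hat s_j=s_j$. Otherwise, draw $\hat s_j$ independently and uniformly from the nine non-hole sites of block $\hat b_j$.

The vector $\hat{\mathbf b}$ was generated from $(\mathbf b,A)$ and fresh randomness. The second fact in Step 1 therefore shows that, given $(\mathbf b,\hat{\mathbf b},A,h)$, the $\hat s_j$ are independent and uniform on the non-hole sites of their blocks $\hat b_j$. Hence
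$$\text{given }(A,h),\text{ the }\hat s_j\text{ are i.i.d. uniform on the }9N\text{ non-hole sites.} \tag{8}$$

An exemplar shares its block with probability at most $\lambda$, and distinct centres are at least $1/g$ apart. By (7),
$$\mathbb E\|x_{s_J}-x_{\hat s_J}\|\le2\,\mathbb E\,\mathcal W_1(\mu,\mu')+\lambda/g\lesssim\lambda/g. \tag{9}$$

*Step 4: the layer.* We hide each $u_j$ among independent copies, in the spirit of the supersample of [20]. Number the sites $1,\dots,10N$. Form an array $v=(v_{j,s})$ by setting $v_{j,\hat s_j}=u_j$ and filling all other entries with fresh uniform variables.

Whatever the values of $(A,h,\hat s_{1:m})$, the entries of $v$ are i.i.d. uniform. Thus $v$ is independent of those variables. Set $V=(A,h,v)$. Then (8) also holds given $V$.

The entries of $v$ are almost surely distinct. Let $\theta_v$ be the piecewise linear interpolant with $\theta_v(v_{j,s})=s$, constant beyond the extreme entries. Let $f(s)=1/(20g)$ if $s$ is the hole of a block outside $A$, and let $f(s)=0$ otherwise. On the support of $P$, define
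$$a_V\Big(x_s+\frac\lambda{2g}ue_1\Big)=\big(f(s),\ \kappa\,\theta_v(u)\big).$$
The first coordinate is $\frac12$-Lipschitz in the sup norm. Choose $\kappa=\kappa(v)>0$ small enough that the second is too. Extend each coordinate $a$ to the cube by
$$x\mapsto\min_{x'}\big\{a(x')+\tfrac12\|x-x'\|_\infty\big\},$$
where $x'$ ranges over the support. The resulting map is piecewise linear and 1-Lipschitz in the Euclidean norm.

On the buffer, $a_V(X_j)=(0,\kappa\hat s_j)$. These features are i.i.d. given $V$, so $\mathcal C=0$. The decoder that reads $\hat s_j$ and returns $x_{\hat s_j}$ shows, by (9), that
$$\mathcal E\le c_1\lambda/g=c_1m/g^{d+1}$$
for a constant $c_1=c_1(d)$.

Finally, $|A|\le m/10\le N/10$. The first feature has mean zero under $Q_V$. Under $P_V$ its mean is
$$\frac1{20g}\cdot\frac{N-|A|}{10N}\ge\frac1{250g}.$$
Thus $\Delta\ge1/(250g)$. Taking $g=\lceil\max\{m^{1/d},(c_1m/r)^{1/(d+1)}\}\rceil$ proves part 2.

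The last assertion of the theorem follows from Theorem IV.1 and $\Psi_m(C,r)\le\Psi_m(C,0)+\Psi_m(0,r)$. ∎

### D. Proof of Proposition IV.4

Inequalities (4)–(6), the estimate of the second sum in (5), and part 2 above all hold for $d\ge3$.

For $d=4$, the first sum in (5) is at most $(K+1)\gamma^{1/4}\lesssim s\log(2/s)$. The lower-bound constructions are unchanged.

For $d=3$, that sum is at most
$$m^{-1/2}\sum_{k\ge0}\min\{2^{k/2},2^{-k/4}\mathcal C^{1/4}\}\lesssim m^{-1/2}\min\{\mathcal C^{1/4},\mathcal C^{1/6}\}.$$
Use the right side in place of $\gamma^{1/d}$ in the definition of $s$. The rest of the upper-bound proof is the same.

For the lower bound when $C\le1$, take $g=1$ and $\varepsilon=C^{1/4}/\sqrt{8m}$ in (6). When $C>1$, take $g=\lfloor\min\{C,m\}^{1/3}\rfloor$ and $\varepsilon^2=g^3/(8m)$. In both cases $\mathcal C\le C/64$. The drifts are at least constant multiples of $C^{1/4}/\sqrt m$ and $\min\{C,m\}^{1/6}/\sqrt m$, respectively. ∎

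### E. Proofs of Corollaries IV.5 and IV.6

Let $\bar Q_i$, $\mathcal C_i$ and $\mathcal E_i$ be the quantities of old task $i$ for $V=W_{1:l}$. As in [1], write
$$\mathcal L(W)-\hat{\mathcal L}(W)=\sum_{i<T}(P_i-\bar Q_i)\ell(W,\cdot)+\Xi,$$
where $\Xi=\sum_{i<T}\bar Q_i\ell(W,\cdot)+P_T\ell(W,\cdot)-\hat{\mathcal L}(W)$.

By Theorem IV.1, the first sum has expected absolute value $\lesssim\rho\sum_{i<T}\Psi_m(\mathcal C_i,\mathcal E_i)$. Divergence from a product law is superadditive, so $\sum_i\mathcal C_i\le\mathcal C^{(l)}$. Concavity and monotonicity of $\Psi_m$ give the first term of Corollary IV.5.

The variable $\Xi$ is a function of $(W,\mathbf U^{(l)})$. Consider the reference law that keeps the marginal of $W$ and, given $W$, draws $\mathbf U^{(l)}$ from $\widetilde Q$. Under this law, Hoeffding's lemma shows that $\Xi$ is centred and sub-Gaussian with variance proxy $\sigma^2/N_{\rm eff}$, conditionally on $W$. By the chain rule, the true law has divergence $\mathcal I^{(l)}+\mathcal C^{(l)}$ from the reference. Lemma A.1(a) gives the second term.

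For Corollary IV.6, take $V=W$ and the identity feature map. The gap equals $\mathbb E[(P-\bar Q_W)\ell(W,\cdot)]$, whose absolute value is at most $\rho\bar\Delta$. Theorem IV.1 gives the bound.

For optimality, use the learner of Theorem IV.3(1), whose output takes finitely many values. Let $\ell(V,\cdot)$ be $\rho$ times a nonnegative optimal Kantorovich potential for $(P,\bar Q_V)$. The gap is then exactly $\rho\Delta$. ∎

### F. Proof of Theorem V.1

**Part 1.** Run the test on the buffer. Let $E$ be the event that it accepts and $\bar Q_V$ is far. If the buffer were redrawn from $\bar Q_V^{\otimes m}$ given $V$, then $E$ would have probability at most $e^{-\beta}$. The true law has divergence $\mathcal C$ from this reference.

Data processing for the indicator of $E$ gives $\beta\Pr(E)\le\mathcal C+\log2$. The true buffer has law $P^{\otimes m}$, so the test rejects with probability at most $\alpha$. Adding the two probabilities proves the claim.

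**Part 2.** The tests of level $\alpha$ form a compact convex set. Each accepts some far law with probability greater than $e^{-\beta}$, and by compactness finitely many far laws suffice. The minimax theorem then gives a finitely supported prior $\pi_1$ on far laws whose mixture $\Pi_1$ is accepted by every such test with probability greater than $e^{-\beta}$.

Let $R=\{z:\Pi_1(z)\ge e^{-\beta}P^{\otimes m}(z)\}$. The test that rejects exactly on $R$ accepts $\Pi_1$ with probability at most $e^{-\beta}$. It therefore cannot have level $\alpha$, so $P^{\otimes m}(R)>\alpha$.

Apply Lemma A.4 with $\pi=(\pi_1+e^{-\beta}\delta_P)/(1+e^{-\beta})$. Since $\Pi\ge P^{\otimes m}/(1+e^\beta)$,
$$\mathcal C+m\,\mathbb ED(\bar Q_V\|V)\le\beta+1.$$
On $R$, the posterior gives the far laws mass at least $1/2$. Thus $V$ is far with probability at least $\alpha/2$. By the Pinsker and Markov inequalities,
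$$\Pr\big(\mathrm{TV}(\bar Q_V,V)>\varepsilon/2\big)\le\frac{2(\beta+1)}{m\varepsilon^2}.$$
Since $\|\cdot\|_{\mathcal F}\le\mathrm{TV}$, the triangle inequality completes the proof. ∎
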